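\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Aggregating Preferences and Information\\ via Quadratic Transfers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large group must choose among several alternatives, and each member's values depend on her private type and on a state that nobody observes. Can a budget-balanced mechanism with vanishing transfers find the utilitarian alternative while knowing nothing about states, types or values? We study a procedure in which agents answer a secret survey, and then repeatedly cast secret votes at a quadratic cost and forecast the group's average reports under a quadratic penalty. One forecast per round is published, and the last one almost always decides. Suppose that preferences are quasilinear with bounded values, and that under the agents' common prior types are conditionally i.i.d.\ and have densities. We prove that this one procedure is asymptotically optimal in every such environment. Its best equilibrium attains full-information welfare. Its worst equilibrium attains the most that any finite mechanism can guarantee, even one tailored to the environment and allowed unlimited transfers. We give a formula for this guarantee, and show that it equals full-information welfare for private values, in two standard models of elections with dispersed information, and for topologically generic values. With $n$ agents, transfers can be capped at any $b_n$ with $nb_n\to\infty$, and no cap of order $1/n$ works in all environments.
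\end{abstract}

\newpage

\section{Introduction}

A large group needs a standing procedure for choosing among several alternatives. Eguia, Immorlica, Lalley, Ligett, Weyl and Xefteris (2023) ask whether such a procedure can select the utilitarian alternative while balancing the budget, demanding only small payments, and using no information about the group. Their answer is the quadratic transfers mechanism (QTM), a multi-alternative version of quadratic voting (Goeree and Zhang 2017, Lalley and Weyl 2018). They prove it asymptotically efficient when values are private and drawn independently from a regular distribution that the agents know. In that environment everybody can tell beforehand which alternative is almost certainly best, and they point out that efficiency can fail once types are correlated (see also Weyl 2017).

We take up their question where a group has most need of a procedure. Nobody knows which alternative is best. An agent may not even know which is best for her, because her values depend on facts about which others have information.

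Elections can pool such information. With two alternatives and monotone preferences, a large electorate reaches the decision that it would reach under full information (Feddersen and Pesendorfer 1997). That decision ignores intensities, however, and without monotonicity the pooling itself can fail, already with two states (Bhattacharya 2013).

Mechanisms with transfers account for intensities. If values are private, correlation is no great obstacle for them: a smoothed pivot mechanism is truthful in dominant strategies (Huang and Kannan 2012), and a residual claimant balances its budget (Green and Laffont 1977). The difficulty lies in interdependent values, under which efficiency and incentive compatibility generally conflict (Jehiel and Moldovanu 2001). McLean and Postlewaite (2015, 2017) resolve the conflict when each agent has little exclusive information, but their mechanisms use the distribution of signals, and their conclusions concern one equilibrium. Other solutions rely on something being observed after the decision (Mezzetti 2004, Bergemann et al.\ 2024). In this vein Monroe and Waggoner (2024) combine QTM with forecasts of an observable externality. They leave open the case in which the agents' own preferences depend on the dispersed information.

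The closest result we know is due to Matsushima (2008). Under a restriction on the environment, he uniquely and virtually implements competitive allocations in large markets with interdependent values, by a mechanism that does not depend on the environment's details.\footnote{McLean and Postlewaite (2024) also reduce what the designer must know, in an auction.} In a market, a trader's report can be used to set other people's terms without changing her own. A public decision offers no such insulation: whatever is learned from an agent is used for a choice that she cares about.

In this paper we introduce the \emph{quadratic forecasting mechanism} (QFM). In each of several rounds, every agent buys positive or negative votes for each alternative at a quadratic cost. The votes stay secret, and affect the decision only through a rarely used lottery. Every agent also forecasts the average vote, and pays a quadratic penalty for her error. One randomly drawn forecast is published per round. After a random number of rounds, the alternative that leads in the last published forecast is adopted. In the full version the rounds are preceded by a secret survey, whose aggregate results are forecast along with the votes.

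We assume bounded values, quasilinear preferences, and a common prior under which types are i.i.d.\ given the state and have densities. States and types may have any dimension, and we impose no monotonicity. Our main result is that QFM is asymptotically optimal \emph{in each such environment}, whether it is judged by its best equilibrium or by its worst. The best equilibrium attains full-information welfare. The worst attains an explicit level $W^\circ$, and every finite mechanism has an equilibrium that asymptotically does no better. In the limit, therefore, a designer gains nothing from knowing the environment or from being allowed large transfers.

The level $W^\circ$ equals full-information welfare for private values, for two standard models of elections, and for topologically generic values under any of our information structures. In these cases every equilibrium of QFM is asymptotically efficient. We also find how much money is needed: a cap $b_n$ on individual transfers suffices if $nb_n\to\infty$, and no cap of order $1/n$ suffices in all environments. Finally, we give finite-population bounds for QFM without the survey, one of which holds under every common prior.

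Several ingredients are borrowed. Eliciting preferences through a rarely used lottery, and the fact that a finite mechanism can be sure to separate only types with different hierarchies of preferences, come from Abreu and Matsushima (1992) and Bergemann, Morris and Takahashi (2017). Our survey and our upper bound adapt their arguments; see N\'u\~nez and Pivato (2019) for such lotteries in elections. Scoring forecasts against other people's reports is the method of Prelec (2004) and Miller, Resnick and Zeckhauser (2005). Chen, Mueller-Frank and Pai (2021) recover a state from forecasts of average beliefs, and Hanson (2013) proposes deciding by forecast. Our central estimate is an agreement theorem in the tradition of Geanakoplos and Polemarchakis (1982) and Aaronson (2005); Ostrovsky (2012) and Frongillo, Neyman and Waggoner (2021) study when agreement implies accuracy. In our setting the quantity being forecast is the average of the agents' own changing opinions, it is never verified, and the forecasters have a stake in the decision.

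The results concern what is possible in principle. They require exact individual optimization, and some of the incentives involved are very weak. We return to these limitations in Section~\ref{sec:disc}.

\section{Model Assumptions and Main Result}

There are $n$ agents and $m\geq2$ alternatives. We write $[m]=\{1,\dots,m\}$. A state $\theta\in\Theta$ is drawn from a prior $\pi$. Given $\theta$, the types $t^1,\dots,t^n\in T$ are drawn independently from a distribution $F_\theta$. The spaces $\Theta$ and $T$ are standard Borel, and all maps are Borel. Agent $i$ observes only $t^i$. Her vector of values is
\[
U^i:=u(t^i,\theta)\in[-1,1]^m,
\]
normalized so that $u_m\equiv0$. She maximizes the expected value of the chosen alternative minus her net payment. The \emph{environment} $(\Theta,T,\pi,F,u)$ is common knowledge among the agents. The model of Eguia et al.\ (2023) is the case of a single state.

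\begin{assumption}\label{a:dom}
The distributions $F_\theta$ all have densities with respect to one probability measure on $T$.
\end{assumption}

\begin{assumption}\label{a:id}
If $\theta\neq\theta'$ then $F_\theta\neq F_{\theta'}$.
\end{assumption}

Assumption~\ref{a:dom} holds whenever $T$ or $\Theta$ is countable, and is used only for the existence of equilibria. Assumption~\ref{a:id} is a normalization. States with the same $F_\theta$ cannot be told apart even by pooling all types, so we may merge them and replace $u$ by its conditional expectation.

A \emph{finite mechanism} gives each agent a finite set of messages, and maps message profiles to lotteries over alternatives and to expected net payments. A procedure with finitely many stages and moves is included, by taking messages to be plans of action. A strategy of agent $i$ maps $(t^i,Z^i)$ to a message, where the $Z^i$ are independent uniform random variables. \emph{Equilibrium} means Bayes-Nash equilibrium, possibly mixed and possibly asymmetric.

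Let $\bar U:=\frac1n\sum_iU^i$, and let $J$ be the chosen alternative. The \emph{welfare} of a strategy profile is $E\bar U_J$. Put
\[
\mu(\theta):=\int u(t,\theta)\,F_\theta(dt),\qquad W^*:=E\max_j\mu_j(\theta).
\]
Given $\theta$, each $\bar U_j$ has mean $\mu_j(\theta)$ and variance at most $1/n$. Hence
\begin{equation}\label{eq:lln}
E\max_j|\bar U_j-\mu_j(\theta)|\leq\sqrt{m/n}.
\end{equation}
So $W^*$ is the limiting welfare of a planner who observes the state and all types.

\medskip\noindent\textbf{The guarantee.} Fix, once and for all, a list of \emph{questions} $(j_l,P_l)$, $l=1,2,\dots$. Here $j_l\in\{0,\dots,m-1\}$, and $P_l$ is a monomial of degree at most $l$, possibly the constant $1$, in variables $\xi_{s,l'}$ with $1\leq s\leq l$ and $1\leq l'<l$. We require that every pair $(j,P)$, with $P$ any monomial in the variables $\xi_{s,l'}$, $s,l'\geq1$, occur in the list.\footnote{Enumerate all such pairs, and before each one insert as many copies of $(0,1)$ as are needed to make it admissible.}

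The variable $\xi_{s,l'}$ stands for the answer of an $s$th other agent to question $l'$. Question $l$ asks an agent for the expected product of $P_l$ and her value for $j_l$. Index $0$ stands for a dollar, so we set $u_0\equiv1$ and $U^i_0\equiv1$. The \emph{true answers} $h_l:T\to[-1,1]$ are defined recursively by
\begin{equation}\label{eq:h}
h_l(t):=\int u_{j_l}(t,\theta)\,E\Big[P_l\big((h_{l'}(t^s))_{s,l'}\big)\,\Big|\,\theta\Big]\,\pi(d\theta\,|\,t),
\end{equation}
where $t^1,t^2,\dots$ are independent draws from $F_\theta$, and $\pi(\cdot\,|\,t)$ is a fixed version of the posterior. Let $h:=(h_1,h_2,\dots)$, and let $\Lambda=\Lambda(\theta)$ be the distribution of $h(t)$ under $F_\theta$. Define
\begin{equation}\label{eq:W0}
\boxed{W^\circ:=E\max_jE\big[\mu_j(\theta)\,\big|\,\Lambda\big].}
\end{equation}
This is the welfare of a planner who knows the environment and observes the population distribution of true answers.

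\medskip\noindent\textbf{The mechanism.} QFM has three parameters: a cap $b\in[1/n,1]$, a number of rounds $K\geq1$, and a number of questions $L\geq0$. We require $n\geq\max(3,L+2)$. Every number that an agent submits lies in the grid $\Gamma$ of multiples of $1/n$ in $[-1,1]$. Agents' indices are read modulo $n$, and $|\cdot|$ is the Euclidean norm.

Let $\Phi$ be the set of nonconstant monomials of degree at most $L$ in variables $x_0,\dots,x_L$, and let $d$ be $m$ plus the number of elements of $\Phi$. Then $d\leq m+4^L$. If $L=0$, then $\Phi$ is empty and the survey plays no role; the reader may wish to begin with this case.

\begin{enumerate}
\item \emph{Survey.} Each agent $i$ secretly submits $x^i=(x^i_0,\dots,x^i_L)$. The entry $x^i_0$ is a free label, and $x^i_l$ is her answer to question $l$. Write $P^i_l$ for $P_l$ evaluated at $\xi_{s,l'}=x^{i+s}_{l'}$.

\item \emph{Rounds.} In round $k=1,2,\dots$, each agent $i$ secretly submits a \emph{vote} $a^i_k\in\Gamma^m$ and a \emph{forecast} $f^i_k\in\Gamma^d$. Her \emph{record} and her \emph{target} are
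\[
y^i_k:=\big(a^i_k,(\varphi(x^i))_{\varphi\in\Phi}\big),\qquad
\hat y^i_k:=\frac1n\sum_{i'\notin\{i-1,i\}}y^{i'}_k .
\]
An agent $I_k$ is then drawn uniformly and independently. Her identity and her forecast $Y_k:=f^{I_k}_k$ are published. Nothing else is disclosed.

\item \emph{Decision.} The rounds end after round $\kappa$, which is uniform on $[K]$, independent of everything else, and not announced in advance. The \emph{leader} $J^*$ is the first $j\in[m]$ that maximizes $Y_{\kappa,j}$. With probability $1-1/n$ the leader is chosen. Otherwise a \emph{side lottery} is used. It gives each $j<m$ the probability $1/m+S_j/m^2$, where
\[
S_j:=\frac1{2n}\sum_i\Big(\frac1K\sum_{k\leq\kappa}a^i_{k,j}+\sum_{l\in[L]:\,j_l=j}n^{-l}x^i_lP^i_l\Big)\in[-1,1],
\]
and gives the remaining probability to alternative $m$.

\item \emph{Transfers.} Let $c:=1/(2n^2m^2)$. At the end, agent $i$ pays to agent $i-1$ the amount
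\begin{align}
p^i:={}&\frac c{2K}\sum_{k\leq\kappa}|a^i_k|^2+\frac b{8Kd}\sum_{k\leq\kappa}|f^i_k-\hat y^i_k|^2\notag\\
&+c\sum_{l=1}^Ln^{-l}\Big(\tfrac12(x^i_l)^2-\one\{j_l=0\}\,x^i_lP^i_l\Big).\label{eq:pay}
\end{align}
\end{enumerate}

\medskip
QFM is a finite mechanism, and its rules make no reference to the environment. It is exactly budget balanced. Each $p^i$ lies in the interval $[-c/2,\ b/2+c(m+3)/2]$, whose length is at most $b$. So \emph{no agent ever pays or receives more than $b$ on net}, in or out of equilibrium.

Equilibria exist, in QFM and in every other finite mechanism. This result, like all intermediate results, is proved in the Appendix.

\begin{proposition}\label{p:exist}
Under Assumption~\ref{a:dom}, an equilibrium exists in every game in which each agent has finitely many actions and payoffs are bounded functions of the actions, the types and the state. The same holds if agent $i$ observes only $h(t^i)$.
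\end{proposition}

\begin{theorem}\label{t:main}
Let $b_n\in[1/n,1]$ satisfy $nb_n\to\infty$. For $n\geq3$, run QFM with
\[
b=b_n,\qquad K=\big\lceil\sqrt{nb_n}\,\big\rceil,\qquad L=\big\lfloor\tfrac18\log_2(nb_n)\big\rfloor .
\]
In every environment that satisfies Assumptions~\ref{a:dom}--\ref{a:id}:
\begin{enumerate}[label=(\roman*)]
\item the infimum of welfare over the equilibria of QFM converges to $W^\circ$;
\item the supremum of welfare over the equilibria of QFM converges to $W^*$;
\item for every $n$, every finite mechanism has an equilibrium with welfare at most $W^\circ+\sqrt{m/n}$, and has none with welfare above $W^*+\sqrt{m/n}$.
\end{enumerate}
\end{theorem}

The mechanisms in (iii) may depend on the environment, use transfers of any size, and run a deficit. The next result shows that the two limits in the theorem usually coincide. In its cases (b) and (c), a type is a pair $t=(w,\sigma)$ of a taste and a signal, and $w$ is independent of $(\theta,\sigma)$.

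\begin{proposition}\label{p:cases}
Under Assumptions~\ref{a:dom}--\ref{a:id}, $W^\circ=W^*$ in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item \emph{Private values:} $u$ depends only on $t$.
\item \emph{Complete signals:} $u$ depends only on $(w,\theta)$, and every bounded $\zeta$ with $E[\zeta(\theta)\,|\,\sigma]=0$ a.s.\ satisfies $\zeta(\theta)=0$ a.s.
\item \emph{Monotone signals:} $\theta$ and $\sigma$ are real, and $\sigma$ has positive densities with the strict monotone likelihood ratio property. For some pair $j,j'$, the average over $w$ of $u_j-u_{j'}$ is weakly increasing in $\sigma$ and strictly increasing in $\theta$.
\item \emph{Generic values:} $(\Theta,T,\pi,F)$ is arbitrary, and $u$ belongs to a certain dense $G_\delta$ subset of the space of value functions with the supremum metric.
\end{enumerate}
\end{proposition}

Case (b) puts no restriction on how tastes and the state interact. It covers finitely many states with linearly independent signal distributions, and hence two states with any informative signal. It also covers a state in $\mathbb R^k$ observed with Gaussian noise. Case (c) requires monotonicity only on average, and only for one pair of alternatives.

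Suppose that $W^\circ=W^*$ and that $\mu(\theta)$ almost surely has a unique largest coordinate. Then Theorem~\ref{t:main} and \eqref{eq:lln} imply that, along every sequence of equilibria, QFM chooses the maximizer of $\sum_iU^i_j$ with probability converging to one.

Here is the intuition. When votes decide, an agent evaluates the alternatives conditional on being pivotal, and scales her vote by how likely she thinks that is. When votes are published, she also uses them to persuade. In QFM a vote is secret, and moves the outcome by the same tiny amount in every state. With a quadratic cost, the optimal vote is then the agent's current expected value.

Secret votes inform nobody, so the information travels through the forecasts. A forecast can be kept honest with money alone. The stakes on it are of order $b/(Kd)$, while the chance that it is published is $1/n$. When $nb$ is large, the stakes dominate.

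If forecasts differ across agents, a published forecast is news about the average vote, and so it moves either the public expectation of $\bar U$ or the agents' expectations of their own values. These expectations are bounded martingales and cannot keep moving. In most rounds, therefore, all forecasts are close to the public expectation of $\bar U$, and the leader is nearly optimal given what has been published. The same argument makes the aggregate results of the survey public, and these results reveal $\Lambda$.

\section{Proof of Theorem \ref{t:main}}

The proof has six steps. Step 1 describes equilibrium votes and forecasts, and Step 2 shows that the forecasts lead to agreement. Step 3 shows that survey answers are nearly true, and Step 4 turns published statistics into welfare. Step 5 gives the bound for arbitrary mechanisms, and Step 6 assembles the pieces.

\medskip\noindent\textbf{Terminology and Notation.}\newline
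We write $\|\cdot\|$ for the $L^2$ norm of a random variable. A plan in QFM consists of survey entries, and of a vote and a forecast for each history of publications. The plans and the draws $I_1,\dots,I_K$ determine votes, forecasts and publications for all $K$ rounds. We work with these random variables, which are independent of $\kappa$.

Let $\G_k$ be the $\sigma$-algebra generated by the publications before round $k$, and let $\F^i_k$ be generated by $\G_k$, $t^i$ and $Z^i$. The \emph{transcript} $\G$ is generated by $\kappa$ and the publications up to and including round $\kappa$. Let $Y:=Y_\kappa$ be the last published forecast.

A coordinate $e$ of a forecast is either an alternative $j$ or a monomial $\varphi\in\Phi$. Put $X^i_j:=U^i_j$ and $X^i_\varphi:=\varphi(x^i)$, and let
\[
r^i_{k,e}:=E[X^i_e\,|\,\F^i_k],\qquad r^i_e:=E[X^i_e\,|\,t^i,Z^i,\G].
\]
A bar denotes the average over agents. Finally, set
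\[
\rho:=7\sqrt{\frac{Kd}{nb}},\qquad\varepsilon:=\rho+\frac3{\sqrt K}.
\]
With the parameters of Theorem~\ref{t:main} we have $d\leq m+(nb_n)^{1/4}$, so
\begin{equation}\label{eq:limits}
\varepsilon\to0,\qquad L\to\infty,\qquad L/n\to0.
\end{equation}

\medskip\noindent\textbf{Step 1. Votes and forecasts are nearly sincere.}\newline
After averaging over the final lottery, agent $i$'s payoff is
\begin{align}
&\Big(1-\frac1n\Big)U^i_{J^*}+\frac1{nm}\sum_{j\in[m]}U^i_j-p^i+p^{i+1}\notag\\
&\qquad+c\sum_{i'}\Big(\frac1K\sum_{k\leq\kappa}a^{i'}_k\cdot U^i+\sum_{l\in[L]:\,j_l\neq0}n^{-l}x^{i'}_lP^{i'}_lU^i_{j_l}\Big).\label{eq:payoff}
\end{align}
Her record enters neither her own target nor that of agent $i+1$, who pays her. This is the reason for omitting two agents from each target.

\begin{lemma}\label{l:sincere}
In every equilibrium, for all $i$, $k$ and $e$,
\[
|y^i_{k,e}-r^i_{k,e}|\leq\frac1{2n}\ \text{ a.s.},\qquad
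\big\|f^i_{k,e}-E[\bar r_{k,e}\,|\,\F^i_k]\big\|\leq\rho .
\]
\end{lemma}

\medskip\noindent\textbf{Step 2. The agents come to agree.}\newline
Lemma~\ref{l:sincere} leaves room for small distortions in the forecasts. These may carry information, and other agents may react strongly to them. The following estimate holds whatever they carry. It comes from computing in two ways the covariance between the average vote and the published forecast.

\begin{proposition}\label{p:agree}
In every equilibrium, for every coordinate $e$,
\[
\big\|Y_e-E[\bar X_e\,|\,\G]\big\|\leq\varepsilon,\qquad\|Y_e-\bar r_e\|\leq3\sqrt\varepsilon .
\]
\end{proposition}

By the first inequality, the last forecast is close to the estimate that an outside observer who knew the prior would form from the transcript. This is how the mechanism does without the prior. By the second, it is also close to the average of the agents' private estimates.

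\begin{corollary}\label{c:decision}
In every equilibrium, welfare is at least
\[
E\max_jE[\bar U_j\,|\,\G]-2\sqrt m\,\varepsilon-2/n .
\]
\end{corollary}

Steps 1 and 2 use nothing about the joint distribution of types and values, other than the bounds on the values.

\medskip\noindent\textbf{Step 3. Survey answers are nearly true.}\newline
An answer to question $l$ enters other agents' terms in the side lottery, which gives its author a reason to distort it. But it enters only through later questions, whose weights are smaller by a factor of at least $n$.

\begin{lemma}\label{l:survey}
There are constants $C_l$, depending only on $l$, such that in every equilibrium, for all $i$ and all $l\in[L]$,
\[
\|x^i_l-h_l(t^i)\|\leq C_l\sqrt{L/n}.
\]
\end{lemma}

\medskip\noindent\textbf{Step 4. Published statistics are put to use.}\newline
Let $M=(M_1,M_2,\dots)$ be a sequence of functions from $\Theta$ to $[-1,1]$, and let
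\[
W(M):=E\max_jE[\mu_j(\theta)\,|\,M(\theta)].
\]

\begin{lemma}\label{l:stat}
We have
\begin{equation}\label{eq:var}
W(M)=\sup E\big[q(M_1(\theta),\dots,M_s(\theta))\cdot\mu(\theta)\big],
\end{equation}
where the supremum is over $s\geq1$ and continuous maps $q$ from $[-1,1]^s$ to lotteries on $[m]$.

Consider a sequence of equilibria, with the parameters of Theorem~\ref{t:main}. Suppose that for each $s$ there is a coordinate $e(s)$ with $\|Y_{e(s)}-M_s(\theta)\|\to0$. Then the lower limit of welfare is at least $W(M)$.
\end{lemma}

\medskip\noindent\textbf{Step 5. No finite mechanism guarantees more.}\newline
The list of questions is closed in the following sense. If the other agents' behavior depends on their types only through their true answers, then an agent's own true answers determine her preferences over messages. No mechanism can then compel her to reveal anything more.

\begin{proposition}\label{p:upper}
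Every finite mechanism has an equilibrium in which each agent's message depends only on $(h(t^i),Z^i)$. Its welfare is at most $W^\circ+\sqrt{m/n}$.
\end{proposition}

\medskip\noindent\textbf{Step 6. The worst and the best equilibria.}\newline
For a nonconstant monomial $\varphi$ in $x_1,x_2,\dots$, let
\[
M_\varphi(\theta):=\int\varphi(h(t))\,F_\theta(dt).
\]
These are the moments of $\Lambda$. On the compact space of probability measures on $[-1,1]^{\mathbb N}$, the map to the sequence of moments is continuous and injective. Hence the $M_\varphi$ generate the same $\sigma$-algebra as $\Lambda$, and
\begin{equation}\label{eq:moments}
W\big((M_\varphi)_\varphi\big)=W^\circ .
\end{equation}
We also use two facts about standard Borel spaces (Kechris 1995, Section 15). There is a Borel injection $\ell:T\to[-1,1]$, and every Borel injection maps Borel sets to Borel sets.

\begin{proof}[Completion of the proof of Theorem~\ref{t:main}]
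Part (iii) follows from Proposition~\ref{p:upper} and \eqref{eq:lln}.

For part (i), take any sequence of equilibria, and fix a nonconstant monomial $\varphi$ in $x_1,x_2,\dots$. By \eqref{eq:limits}, $\varphi\in\Phi$ for all large $n$. Each agent knows her own answers, so $\bar r_\varphi=\frac1n\sum_i\varphi(x^i)$. Therefore
\begin{align*}
\|Y_\varphi-M_\varphi(\theta)\|\leq{}&\|Y_\varphi-\bar r_\varphi\|+\frac1n\sum_i\|\varphi(x^i)-\varphi(h(t^i))\|\\
&+\Big\|\frac1n\sum_i\varphi(h(t^i))-M_\varphi(\theta)\Big\|.
\end{align*}
The first term tends to zero by Proposition~\ref{p:agree}, and the second by Lemma~\ref{l:survey}. The third is at most $n^{-1/2}$. By Lemma~\ref{l:stat} and \eqref{eq:moments}, the lower limit of welfare is at least $W^\circ$. Since QFM is a finite mechanism, part (iii) gives the matching upper bound on its worst equilibrium.

For part (ii), consider the game in which each label $x^i_0$ is fixed at the grid point nearest to $\ell(t^i)$, and agents choose the rest of their plans. It has an equilibrium by Proposition~\ref{p:exist}. With the rest of all plans held fixed, $x^i_0$ affects no publication and does not appear in \eqref{eq:payoff}. So this profile is also an equilibrium of QFM.

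Along these equilibria, the estimate above, applied to $\varphi=x_0^s$, gives $\|Y_\varphi-M_s(\theta)\|\to0$ for $M_s(\theta):=\int\ell(t)^sF_\theta(dt)$. The second term now tends to zero because $|x^i_0-\ell(t^i)|\leq1/(2n)$. The sequence $M(\theta)$ determines the distribution of $\ell(t)$ under $F_\theta$, hence $F_\theta$, and hence $\theta$ by Assumption~\ref{a:id}. Thus $M$ is a Borel injection and $W(M)=W^*$. Lemma~\ref{l:stat} and part (iii) complete the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

Theorem~\ref{t:main} separates two obstacles to efficient collective choice. The designer's ignorance and the agents' small budgets cost nothing in the limit. What can be costly is information that leaves no trace in anybody's preferences over messages, and against this no finite mechanism gives protection.

\begin{example}
Let $m=2$ and $\Theta=T=\{1,2\}$. The states are equally likely, and each type equals the state with probability $2/3$. Alternative $1$ is worth $1/2$ in state $1$ and $-1$ in state $2$ to type $1$. It is worth $1$ in state $1$ and $-1/2$ in state $2$ to type $2$. All agents rank the alternatives alike in each state, and $W^*=1/3$. Yet both types have expected value zero for alternative $1$. By induction in \eqref{eq:h}, all true answers are then the same for both types, so $W^\circ=0$. If the values are perturbed so that the two expected values differ, however slightly, then $\Lambda$ reveals the state and $W^\circ=W^*$.
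\end{example}

The survey is the least natural part of QFM, and for two important classes of environments it can be dropped. Each agent then submits $2m$ numbers per round. The first part of the next result also dispenses with conditional independence and with symmetry.

\begin{theorem}\label{t:simple}
Let $n\geq3$ and $b\in[1/n,1]$, and run QFM with $L=0$ and $K=\lceil\sqrt{nb}\,\rceil$.
\begin{enumerate}[label=(\roman*)]
\item Let the types and values $(t^i,U^i)_{i\in[n]}$ have any commonly known joint distribution, with $U^i\in[-1,1]^m$ and $U^i_m=0$. In every equilibrium,
\[
E\Big[\max_j\bar r_j-\bar r_J\Big]\leq24\,m\,(nb)^{-1/8}.
\]
\item In case (b) of Proposition~\ref{p:cases} with finitely many states, every equilibrium has welfare at least $W^*-C(nb)^{-1/16}$, where $C$ depends only on $m$ and the signal distributions.
\end{enumerate}
\end{theorem}

Part (i) says that the decision nearly maximizes the sum of the agents' values as they themselves assess them at the end. With private values $\bar r=\bar U$, so it bounds the loss from the first best, uniformly over all forms of correlation.

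We next ask whether smaller transfers would do. They would not, even with private values, a designer who knows the environment, and a free choice of equilibrium.

\begin{proposition}\label{p:budget}
For every $B>0$ there is a private-values environment with three types, satisfying Assumptions~\ref{a:dom}--\ref{a:id}, with the following property. Take any sequence of finite mechanisms in which each net payment is at most $B/n$ and the net payments have a nonnegative sum. Along every sequence of equilibria, the upper limit of welfare is strictly below $W^*$.
\end{proposition}

Like QTM, QFM tolerates a few agents who depart from equilibrium play. If $s$ agents change their plans arbitrarily, the leader changes only if one of them is drawn, which has probability at most $sK/n$.

Several limitations remain. The agents must share a prior, although the mechanism need not know it. The incentives for sincere votes are of order $1/(n^2K)$, and those in the survey are weaker still, so the results do not extend as they stand to approximate equilibria. The convergence in Theorem~\ref{t:main} is proved for each environment separately, and the rates in Theorem~\ref{t:simple} are slow. When $W^\circ<W^*$, our efficient equilibrium relies on agents using a label to which they are indifferent. We have not considered collusion or voluntary participation. Finally, welfare is measured by willingness to pay, so the concerns about unequal wealth that Eguia et al.\ (2023) raise for QTM apply here too.

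\newpage
\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{p:exist}]
We use Theorem 1 and Proposition 1 of Milgrom and Weber (1985). A Bayesian game with complete separable metric type spaces, finite action sets and bounded measurable payoffs has an equilibrium, provided the joint distribution of types is absolutely continuous with respect to the product of its marginals. We may remove $\theta$ from the payoffs by taking expectations conditional on all types.

Let $\lambda$ be the measure in Assumption~\ref{a:dom}, let $\bar F:=\int F_\theta\,\pi(d\theta)$, and let $N$ be the set where $d\bar F/d\lambda=0$. Since $\bar F(N)=0$, we have $F_\theta(N)=0$ for almost every $\theta$. For these $\theta$ we have $F_\theta\ll\bar F$, and so $F_\theta^{\otimes n}\ll\bar F^{\otimes n}$. Integrating over $\theta$ gives the required absolute continuity. The distributions $\Lambda(\theta)$ have densities with respect to the image of $\lambda$ under $h$, so the same argument applies when only $h(t^i)$ is observed.
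\end{proof}

In the proofs of Lemmas~\ref{l:sincere} and \ref{l:survey}, an agent deviates by changing one entry of her plan, as a function of her information when she submits it. All her other entries remain the same functions of $(t^i,Z^i)$ and the publications. For $v\in[-1,1]$, let $\langle v\rangle$ denote the nearest grid point, with ties broken downward. Then $|\langle v\rangle-v|\leq1/(2n)$.

\begin{proof}[Proof of Lemma~\ref{l:sincere}]
If $e\in\Phi$, then $y^i_{k,e}=r^i_{k,e}$. If $e=j$, write $a=a^i_{k,j}$ and $r=r^i_{k,j}$. Changing $a$ alters no publication, and $a$ enters \eqref{eq:payoff} only through the term
\[
\frac cK\one\{\kappa\geq k\}\Big(aU^i_j-\tfrac12a^2\Big).
\]
The expected gain from replacing $a$ by $\langle r\rangle$ is therefore
\[
\frac c{2K}P\{\kappa\geq k\}\,E\big[(a-r)^2-(\langle r\rangle-r)^2\big].
\]
The integrand is nonnegative, so in equilibrium it vanishes almost surely. This proves the first claim.

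Now let $f=f^i_{k,e}$ and $v=E[\hat y^i_{k,e}\,|\,\F^i_k]$, and replace $f$ by $\langle v\rangle$. The targets of round $k$ are unaffected, since they are determined before that round's publication. So the expected penalty on this entry falls by at least
\[
\frac b{8Kd}P\{\kappa\geq k\}\Big(\|f-v\|^2-\frac1{4n^2}\Big).
\]
The rest of the agent's payoff lies in $[-2,2]$. It changes only if $\kappa\geq k$ and $I_k=i$, an event of probability $P\{\kappa\geq k\}/n$. Hence in equilibrium
\[
\|f-v\|^2\leq\frac1{4n^2}+\frac{32Kd}{nb}.
\]
By the first claim, $|\hat y^i_{k,e}-\bar r_{k,e}|\leq2/n+1/(2n)$. Thus
\[
\big\|f-E[\bar r_{k,e}\,|\,\F^i_k]\big\|\leq\frac3n+\sqrt{\frac{32Kd}{nb}}\leq\rho,
\]
where the last inequality uses $n\geq3$ and $Kd/b\geq2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:agree}]
Fix $e$ and drop it from the notation. Put
\begin{gather*}
\nu_k:=E[\bar X\,|\,\G_k],\qquad g^i_k:=E[\bar r_k\,|\,\F^i_k],\qquad D_k:=\|Y_k-\nu_k\|,\\
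\alpha_k:=\|\bar r_{k+1}-\bar r_k\|,\qquad\beta_k:=\|\nu_{k+1}-\nu_k\|.
\end{gather*}
Since $\G_k\subseteq\F^i_k$, we have $E[\bar r_k\,|\,\G_k]=\nu_k$. The sequence $(\nu_k)_k$ and each sequence $(r^i_k)_k$ are martingales bounded by $1$. Martingale increments are orthogonal, and $\alpha_k^2\leq\frac1n\sum_i\|r^i_{k+1}-r^i_k\|^2$. Hence
\begin{equation}\label{eq:mart}
\sum_{k=1}^K\alpha_k^2\leq1,\qquad\sum_{k=1}^K\beta_k^2\leq1.
\end{equation}

Let $A_k:=E[(\bar r_k-\nu_k)(Y_k-\nu_k)]$. The draw $I_k$ is uniform and independent of $\bar r_k$, $\nu_k$ and the forecasts of round $k$. So $D_k^2=\frac1n\sum_i\|f^i_k-\nu_k\|^2$. As $f^i_k-\nu_k$ is $\F^i_k$-measurable, we also get
\[
A_k=\frac1n\sum_iE\big[(g^i_k-\nu_k)(f^i_k-\nu_k)\big]\geq D_k^2-\rho D_k,
\]
by Lemma~\ref{l:sincere} and the Cauchy--Schwarz inequality.

On the other hand, $Y_k-\nu_k$ is $\G_{k+1}$-measurable, so it is orthogonal to $\bar r_{k+1}-\nu_{k+1}$. Therefore
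\[
A_k=E\Big[\big((\bar r_k-\bar r_{k+1})+(\nu_{k+1}-\nu_k)\big)(Y_k-\nu_k)\Big]\leq(\alpha_k+\beta_k)D_k .
\]
The two bounds give
\begin{equation}\label{eq:D}
D_k\leq\rho+\alpha_k+\beta_k .
\end{equation}
Next, $\nu_k$ is orthogonal to $\bar r_k-\nu_k$, and $|r^i_k|\leq1$. So
\begin{align}
\|\bar r_k-\nu_k\|^2&=\frac1n\sum_iE\big[r^i_k(\bar r_k-\nu_k)\big]=\frac1n\sum_iE\big[r^i_k(g^i_k-\nu_k)\big]\notag\\
&\leq\frac1n\sum_i\|g^i_k-\nu_k\|\leq\rho+D_k .\label{eq:r}
\end{align}

Now evaluate at the independent uniform time $\kappa$. By \eqref{eq:mart}, both $\|\nu_{\kappa+1}-\nu_\kappa\|$ and $\|\bar r_{\kappa+1}-\bar r_\kappa\|$ are at most $1/\sqrt K$. By \eqref{eq:D}, Minkowski's inequality and \eqref{eq:r},
\[
\|Y-\nu_\kappa\|\leq\rho+\frac2{\sqrt K},\qquad\|\bar r_\kappa-\nu_\kappa\|^2\leq2\rho+\frac2{\sqrt K}\leq2\varepsilon .
\]
Independence of $\kappa$ also gives $E[\bar X\,|\,\G]=\nu_{\kappa+1}$ and $\bar r=\bar r_{\kappa+1}$. The triangle inequality yields $\|Y-E[\bar X\,|\,\G]\|\leq\varepsilon$ and $\|Y-\bar r\|\leq\varepsilon+\sqrt{2\varepsilon}$. The last quantity is at most $3\sqrt\varepsilon$ if $\varepsilon\leq1$. If $\varepsilon>1$, use $|Y-\bar r|\leq2$ instead.
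\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:decision}]
Let $V_j:=E[\bar U_j\,|\,\G]$. The leader is $\G$-measurable and maximizes $Y_j$ over $j\in[m]$. Hence
\[
E\bar U_{J^*}=EV_{J^*}\geq E\max_jV_j-2E\max_j|Y_j-V_j|\geq E\max_jV_j-2\sqrt m\,\varepsilon .
\]
The side lottery is used with probability $1/n$, and so costs at most $2/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:survey}]
Write $x=x^i_l$ and $v=E[U^i_{j_l}P^i_l\,|\,t^i,Z^i]$, and replace $x$ by $\langle v\rangle$. No publication changes. Since $L\leq n-2$, no monomial $P^i_{l'}$ or $P^{i+1}_{l'}$ involves the answers of agent $i$. So $x$ enters \eqref{eq:payoff} in only two ways.

First, it enters through the term
\[
c\,n^{-l}\Big(x\,U^i_{j_l}P^i_l-\tfrac12x^2\Big).
\]
The linear part comes from the side lottery if $j_l\neq0$, and from \eqref{eq:pay} if $j_l=0$. The deviation raises the expectation of this term by at least $\frac12c\,n^{-l}(\|x-v\|^2-1/(4n^2))$.

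Second, $x$ enters the side lottery through monomials $P^{i'}_{l'}$ with $l'>l$. For each $l'$ at most $L$ agents $i'$ are involved, and each such term changes by at most $2c\,n^{-l'}$. The total change is at most $4cL\,n^{-l-1}$. In equilibrium, therefore,
\[
\|x-v\|^2\leq\frac1{4n^2}+\frac{8L}n\leq\frac{9L}n .
\]

Let $\eta_l:=\max_i\|x^i_l-h_l(t^i)\|$. The agents $i,i+1,\dots,i+l$ are distinct. So by \eqref{eq:h}, $h_l(t^i)$ is what $v$ becomes when every answer in $P^i_l$ is replaced by the true one. The monomial has at most $l$ factors, all in $[-1,1]$, so $\|v-h_l(t^i)\|\leq l\max_{l'<l}\eta_{l'}$, with an empty maximum read as zero. Thus $\eta_l\leq3\sqrt{L/n}+l\max_{l'<l}\eta_{l'}$, and the lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:stat}]
$W(M)$ is the maximum of $E[q^*\cdot\mu(\theta)]$ over random lotteries $q^*$ that are measurable with respect to $M(\theta)$. By martingale convergence, an optimal $q^*$ is the $L^1$ limit of $E[q^*\,|\,M_1,\dots,M_s]$. Each of these is an $L^1$ limit of continuous functions of $(M_1,\dots,M_s)$, which we may compose with the projection onto the simplex. This proves \eqref{eq:var}.

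For the second claim, fix $s$ and $q$. The lottery $q(Y_{e(1)},\dots,Y_{e(s)})$ is $\G$-measurable, so
\[
E\max_jE[\bar U_j\,|\,\G]\geq E\big[q(Y_{e(1)},\dots,Y_{e(s)})\cdot\bar U\big].
\]
By the uniform continuity of $q$ and \eqref{eq:lln}, the right side converges to $E[q(M_1,\dots,M_s)\cdot\mu(\theta)]$. Apply Corollary~\ref{c:decision} and \eqref{eq:limits}, and take the supremum over $s$ and $q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:upper}]
Write $H^i:=h(t^i)$, and let $H^{-i}$ be the profile of the others' true answers. By Proposition~\ref{p:exist}, the game in which agent $i$ observes only $H^i$ has an equilibrium. Suppose that the others follow it and that $i$ observes $t^i$. Her expected payoff from a given message has the form
\[
\sum_{j=0}^{m-1}E\big[U^i_j\,\psi_j(H^{-i})\,\big|\,t^i\big].
\]
Here $\psi_j$ is the resulting probability of alternative $j$ for $j\geq1$, and $\psi_0$ is her expected net receipt. These functions are bounded, because the mechanism is finite.

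Fix $j$, and consider the bounded $\psi$ for which $E[U^i_j\psi(H^{-i})\,|\,t^i]$ is almost surely a function of $H^i$. They form a vector space that is closed under bounded pointwise limits. It contains every monomial, because for a monomial $\psi$ the pair $(j,\psi)$ is some question $l$, and the conditional expectation is $h_l(t^i)$. By the functional monotone class theorem, it contains every bounded Borel $\psi$.

So the expected payoff of each message given $t^i$ equals its expected payoff given $H^i$, and the profile is an equilibrium of the original game. In it, $P\{J=j\,|\,\theta\}$ depends on $\theta$ only through $\Lambda(\theta)$, the common distribution of the $H^i$. Hence
\[
E\mu_J(\theta)=E\sum_jP\{J=j\,|\,\theta\}\,E[\mu_j(\theta)\,|\,\Lambda]\leq W^\circ,
\]
and \eqref{eq:lln} gives the bound on welfare.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cases}]
Let $t$ be one agent's type and $U=u(t,\theta)$. For $j<m$, the true answer to the question $(j,1)$ is $E[U_j\,|\,t]$. To prove $W^\circ=W^*$ it suffices to show that $\mu(\theta)$ is almost surely a function of $\Lambda$.

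(a) Here $E[U_j\,|\,t]=u_j(t)$, so $\mu_j(\theta)$ is a moment of $\Lambda$.

(b) If $\psi(\Lambda)$ is a product of moments $M_\varphi$, then $E[\psi(\Lambda)\,|\,t]$ is the true answer to a question with $j_l=0$. By the monotone class theorem, $E[\psi(\Lambda)\,|\,t]$ is almost surely a function of $h(t)$ for every bounded $\psi$. Fix $j<m$, take $\psi(\Lambda):=E[\mu_j(\theta)\,|\,\Lambda]$, and put
\[
\zeta(\theta):=\mu_j(\theta)-\psi(\Lambda),\qquad\chi(t):=E[U_j-\psi(\Lambda)\,|\,t].
\]
Then $\chi(t)$ is a function of $h(t)$, so $E[\chi(t)\,|\,\theta]$ is a function of $\Lambda$. Since $E[\zeta\,|\,\Lambda]=0$, this gives $E[\zeta\chi]=0$.

The taste $w$ is independent of $(\theta,\sigma)$, and $E[U_j\,|\,\theta,\sigma]=\mu_j(\theta)$. So $E[\chi\,|\,\theta,\sigma]=E[\chi\,|\,\sigma]=E[\zeta\,|\,\sigma]$. Therefore
\[
0=E[\zeta\chi]=E\big[E[\zeta\,|\,\sigma]^2\big],
\]
and completeness gives $\zeta=0$ almost surely.

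(c) We may assume that $\pi$ is not a point mass. Let $v(\sigma,\theta)$ be the average over $w$ of $u_j-u_{j'}$. Posteriors increase strictly with $\sigma$ in the sense of first-order dominance, so $\bar v(\sigma):=E[v(\sigma,\theta)\,|\,\sigma]$ is strictly increasing. The signal distributions are ordered by first-order dominance, and are distinct by Assumption~\ref{a:id}. So $E[\bar v(\sigma)\,|\,\theta]$ is strictly increasing in $\theta$. This quantity almost surely equals $E[E[U_j-U_{j'}\,|\,t]\,|\,\theta]$, which is a function of $\Lambda$. Hence $\Lambda$ determines $\theta$.

(d) By induction in \eqref{eq:h}, each $h_l$ depends continuously on $u$ in the supremum metric. So do $\mu$ and each $M_\varphi$. Thus $W^*$ is continuous in $u$, and by \eqref{eq:var} and \eqref{eq:moments}, $W^\circ$ is lower semicontinuous. The set where $W^\circ=W^*$ is the intersection of the open sets $\{W^*-W^\circ<1/s\}$, $s\geq1$. It remains to show that it is dense.

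Given $u$ and $\delta>0$, let
\[
v(t):=\int u_1(t,\theta)\,\pi(d\theta\,|\,t),\qquad v'(t):=\delta\lfloor v(t)/\delta\rfloor+\delta\,\frac{\ell(t)+1}3 .
\]
Then $v'$ is injective and $|v'-v|\leq\delta$. Replace $u_1$ by $(u_1+v'-v)/(1+\delta)$. The new value function is admissible and within $2\delta$ of $u$. Under it, the true answer to the question $(1,1)$ is the injective function $v'/(1+\delta)$. So $\Lambda$ determines $F_\theta$, and hence $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:simple}]
Here $d=m$ and $\sqrt{nb}\leq K\leq2\sqrt{nb}$, so $\varepsilon\leq13\sqrt m\,(nb)^{-1/4}$.

(i) Proposition~\ref{p:agree} holds for any joint distribution. Since the leader maximizes $Y_j$,
\[
E\Big[\max_j\bar r_j-\bar r_J\Big]\leq2E\max_j|Y_j-\bar r_j|+\frac2n\leq6\sqrt{m\varepsilon}+\frac2n\leq24\,m\,(nb)^{-1/8}.
\]

(ii) Discard states of probability zero, and let $R_\theta$ be the distribution of the signal in state $\theta$. Completeness means that the $R_\theta$ are linearly independent. So there is $\gamma\in(0,1]$ such that, for all real numbers $z_\theta$, the signed measure $\sum_\theta z_\theta R_\theta$ has total variation at least $\gamma\sum_\theta|z_\theta|$.

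Fix $j$, and let $\zeta:=\mu_j(\theta)-E[\mu_j(\theta)\,|\,\G]$. There are finitely many transcripts. Whether a given one occurs depends only on the mechanism's draws and on the types and randomizations of the agents named in it. So, given $\theta$ and a transcript that does not name $i$, the pair $(t^i,Z^i)$ has the same distribution as given $\theta$ alone. On such a transcript, averaging over her taste gives
\begin{align*}
E[\zeta\,r^i_j\,|\,\G]&=E\big[\zeta\,E[\mu_j(\theta)\,|\,\sigma^i,\G]\,\big|\,\G\big]=E\big[E[\zeta\,|\,\sigma^i,\G]^2\,\big|\,\G\big]\\
&\geq\Big(E\big[\,|E[\zeta\,|\,\sigma^i,\G]|\,\big|\,\G\big]\Big)^2\geq\gamma^2\big(E[\,|\zeta|\,|\,\G]\big)^2 .
\end{align*}
The last step holds because the quantity in the large parentheses is the total variation of $\sum_\theta P\{\theta\,|\,\G\}\,\zeta(\theta)R_\theta$.

For the at most $K$ agents who are named, the resulting inequality fails by at most $6$, since $|\zeta|\leq2$. Averaging over agents and transcripts gives
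\[
\gamma^2(E|\zeta|)^2-\frac{6K}n\leq E[\zeta\,\bar r_j]=E[\zeta\,(\bar r_j-Y_j)]\leq3\sqrt\varepsilon,
\]
where we used $E[\zeta\,|\,\G]=0$, $\|\zeta\|\leq1$ and Proposition~\ref{p:agree}. Since $K/n\leq2(nb)^{-1/2}$, we get $E|\zeta|\leq C'(nb)^{-1/16}$, with $C'$ depending only on $m$ and $\gamma$. Summing over $j$ and using \eqref{eq:lln},
\[
E\max_jE[\bar U_j\,|\,\G]\geq W^*-\sqrt{m/n}-mC'(nb)^{-1/16}.
\]
Corollary~\ref{c:decision} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:budget}]
Fix $0<\delta<\min\{1/3,\,1/(9B)\}$, and let $\theta$ have the density $\pi(\theta)=(\delta-|\theta|)/\delta^2$ on $[-\delta,\delta]$. There are three types, $\mathsf{hi}$, $\mathsf{lo}$ and $\mathsf{no}$, with probabilities $1/3+\theta$, $1/3-\theta$ and $1/3$. They value alternative $1$ at $2/3$, $1/3$ and $-1$ respectively, and all other alternatives at $0$. Then $\mu_1(\theta)=\theta/3$.

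Fix a mechanism as in the statement, and an equilibrium. As functions of the type profile, let $q$ be the probability of alternative $1$ and $\tau^i$ the expected net payment of agent $i$. Write $E_\theta$ for expectation given $\theta$. The function $Q_n(\theta):=E_\theta q$ is a polynomial, with
\[
Q_n'(\theta)=\sum_iE_\theta\big[q(\mathsf{hi},t^{-i})-q(\mathsf{lo},t^{-i})\big].
\]
Let $\omega(\theta):=\pi(\theta)(1/3-\theta)$. Type $\mathsf{lo}$ of agent $i$ does not gain by imitating type $\mathsf{hi}$, so
\[
\frac13\int\omega(\theta)\,E_\theta\big[q(\mathsf{hi},t^{-i})-q(\mathsf{lo},t^{-i})\big]\,d\theta\leq\frac Bn\,P\{t^i=\mathsf{lo}\}-E\big[\tau^i\one\{t^i=\mathsf{lo}\}\big].
\]
Because the payments have a nonnegative sum,
\[
-\sum_iE\big[\tau^i\one\{t^i=\mathsf{lo}\}\big]\leq\sum_iE\big[\tau^i\one\{t^i\neq\mathsf{lo}\}\big]\leq B\,P\{t^1\neq\mathsf{lo}\}.
\]
Summing the incentive constraints over $i$ therefore gives $\int\omega\,Q_n'\,d\theta\leq3B$.

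Suppose that welfare tends to $W^*$ along a subsequence. By \eqref{eq:lln},
\[
\int\pi(\theta)\,|\theta|\,\big|Q_n(\theta)-\one\{\theta>0\}\big|\,d\theta\to0,
\]
so $Q_n$ converges in measure to $\one\{\theta>0\}$ on $[-\delta,\delta]$. The function $\omega$ is Lipschitz and vanishes at $\pm\delta$. Integration by parts and bounded convergence give
\[
\int\omega\,Q_n'\,d\theta=-\int\omega'\,Q_n\,d\theta\longrightarrow\omega(0)=\frac1{3\delta}>3B,
\]
a contradiction. The upper limit of welfare is at most $W^*$ by \eqref{eq:lln}, so it is strictly below $W^*$.
\end{proof}

\end{document}
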